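# On the Price of Dirichlet Hyper-Posteriors for Majority Votes: From an Exponential Separation to an Exact Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** The PAC-Bayesian certificates of Zantedeschi et al. (2021) and Bastian et al. (2026) hold for any distribution over the weights of a majority vote, but they are optimized over Dirichlet distributions only. We determine how much a richer family can gain. We first give a noise-free task with $M$ voters on which an unrestricted hyper-posterior certifies a small risk from $O(\ln M)$ examples. Dirichlet hyper-posteriors need $(\frac12+o(1))M\log_2M$ examples to certify anything better than random guessing. An exponential gap remains for every Dirichlet hyper-prior, and for large mixtures of distributions with independent unnormalized weights. We then find the exact worst-case price under the hyper-prior of Bastian et al.: for $K$ between $\ln^2M$ and $\frac18M^2\ln M$, a penalty $K$ becomes $(1+o(1))M\sqrt{K\ln K}$. The upper bound rests on a sharp inequality that converts prior mass into margin.

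## 1 Introduction

Weighted majority votes combine simple voters into one classifier, and PAC-Bayesian theory (McAllester, 1998) can certify their risk from the training sample alone. Zantedeschi et al. (2021) place a *hyper-prior* and a *hyper-posterior* on the weight vectors and bound the average risk of the resulting votes. Bastian et al. (2026) bound the risk of a single sampled vote, using the disintegrated theorems of Rivasplata et al. (2020) and Viallard et al. (2024). Both works minimize their bounds over Dirichlet distributions, and Bastian et al. conclude by proposing to investigate other families. It is therefore natural to ask how much there is to gain.

Earlier work does not settle this question. The best unrestricted certificate depends only on the law of the empirical risk under the prior (Picard-Weibel et al., 2025). Variational approximations can preserve the convergence rates of Gibbs posteriors (Alquier et al., 2016), but for linear classifiers those rates already grow with the dimension. The looseness of mean-field certificates has been studied empirically for neural networks (Pitas, 2020; Ujváry et al., 2023). The impossibility result of Livni and Moran (2020) applies to all posteriors, so it does not compare families. Closest to our question, Zantedeschi et al. remark that their penalty grows with the number of voters and ignores redundancy among them. Biggs et al. (2022) obtain margin bounds by centering a Dirichlet distribution on a given vote.

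In this paper, we compare Dirichlet and unrestricted hyper-posteriors through three results.

1. On a simple task, their sample complexities differ exponentially. We find the limiting value of the best Dirichlet certificate on this task (Theorem 1).
2. The gap survives tuning the Dirichlet hyper-prior, allowing arbitrary independent unnormalized weights, and taking mixtures (Theorem 2).
3. In the worst case, a penalty $K$ becomes $(1+o(1))M\sqrt{K\ln K}$ (Theorems 3 and 4). The largest factor by which another family can improve the stochastic certificate is $\Theta(M)$ (Corollary 1).

The lower bounds hold for every learning algorithm, and for the stochastic certificate as well as both disintegrated ones. The third result uses a converse to the classical fact that a large margin implies a large version space (Herbrich and Graepel, 2002). To our knowledge, both the separation and this sharp converse are new.

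**Organization of the paper.** Section 2 recalls the certificates and gives two tools. Section 3 establishes the exponential separation, and Section 4 derives the exact price. Longer proofs are in the appendices.

## 2 Basics on Certificates for Majority Votes

### 2.1 Stochastic and Disintegrated Certificates

We consider binary classification with voters $h_1,\dots,h_M$ taking values in $\{\pm1\}$, and weights $\rho$ in the simplex $\Delta_M$. We identify an example $(x,y)$ with the vector $a=(yh_j(x))_j\in\{\pm1\}^M$. The vote errs when $a\cdot\rho\le0$. Its true risk is $R(\rho)$, and its empirical risk on an i.i.d. sample $S=(a_1,\dots,a_n)$ is $\widehat R(\rho)$.

A *task* is a law of $a$. Every task can be realized with the fixed decision stumps $h_j(x)=x_j$ on $\{\pm1\}^M$.

Let $P$ be a data-independent hyper-prior, let $Q\ll P$ be a hyper-posterior, and put $\iota=\ln(dQ/dP)$. Fix $\delta\in(0,1)$ and $\lambda>1$, and let
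$$\ell=\ln\frac{2\sqrt n}{\delta},\qquad \ell'=\frac{2\lambda-1}{\lambda-1}\ln\frac2\delta+\ln(2\sqrt n).$$
With $\mathrm{kl}^{-1}(q\|z)=\sup\{p:\mathrm{kl}(q\|p)\le z\}$, the three *certificates* are
$$
\begin{aligned}
\mathcal B_{\rm KL}&=\mathrm{kl}^{-1}\Big(\mathbb E_Q\widehat R\ \Big\|\ \tfrac1n\big[\mathrm{KL}(Q\|P)+\ell\big]\Big),\\
\mathcal B_{\rm R}&=\mathrm{kl}^{-1}\Big(\widehat R(\rho)\ \Big\|\ \tfrac1n\big[\iota(\rho)+\ell\big]_+\Big),\\
\mathcal B_{\rm V}&=\mathrm{kl}^{-1}\Big(\widehat R(\rho)\ \Big\|\ \tfrac1n\big[\mathrm D_\lambda(Q\|P)+\ell'\big]\Big).
\end{aligned}
$$
Suppose that an algorithm chooses $Q$ from $S$, and that $\rho\sim Q$. Each of the inequalities $\mathbb E_QR\le\mathcal B_{\rm KL}$, $R(\rho)\le\mathcal B_{\rm R}$ and $R(\rho)\le\mathcal B_{\rm V}$ then holds with probability at least $1-\delta$ (Bastian et al., 2026, Theorems 5–7). We call $\mathrm{KL}$, $\iota(\rho)$ and the Rényi divergence $\mathrm D_\lambda$ the *penalties*. They satisfy $\mathrm{KL}\le\mathrm D_\lambda\le\sup\iota$.

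We use two elementary estimates:
$$\max\{q,1-e^{-z}\}\le\mathrm{kl}^{-1}(q\|z)\le q+\sqrt{2qz}+z,\tag{1}$$
$$\mathrm{KL}(Q\|P)\ge Q(T)\ln\frac1{P(T)}-\ln2\quad\text{for every event }T.\tag{2}$$
The left side of (1) follows from monotonicity. The right side follows from $\mathrm{kl}(q\|p)\ge p-q-q\ln(p/q)$ and $\ln(1+t+t^2/2)\le t$. Inequality (2) follows from data processing.

Except in Theorem 2, the hyper-prior is $P_0=\mathrm{Dir}(\frac12,\dots,\frac12)$, as in the experiments of Bastian et al. We write $w(J)=\sum_{j\in J}w_j$, and $c,C$ denote positive absolute constants that may change from line to line. Asymptotics are taken as $M\to\infty$, uniformly over algorithms.

### 2.2 Unrestricted Hyper-Posteriors

If $P_0(\widehat R\le q)=e^{-K}$, conditioning $P_0$ on this event gives empirical risk at most $q$, with all three penalties equal to $K$. This construction goes back to McAllester (1998). By (2), no hyper-posterior concentrated on the event has a substantially smaller KL penalty. The number $K$ is thus our benchmark.

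### 2.3 Two Tools

Our lower bounds show that the accurate votes drawn from $Q$ lie in a set of tiny prior mass, which we call a *trap*.

**Lemma 1 (From traps to certificates).** *Fix a task, a hyper-prior $P$, a family $\mathcal Q$, and numbers $r,D>0$ and $\eta\in(0,\frac12)$. Suppose that every $Q\in\mathcal Q$ has a set $T_Q$ with*
$$P(T_Q)\le e^{-D},\qquad Q(\{R<r\}\setminus T_Q)\le\eta.$$
*Put $D'=\eta D-\ln(2/\eta)$. If every nonempty $T_Q$ satisfies $Q(T_Q)\ge1-\eta$, one may instead put $D'=(1-\eta)D-\ln(2/\eta)$. Then, for any algorithm with outputs in $\mathcal Q$, each certificate is at least*
$$\min\{(1-2\eta)r,\ 1-e^{-D'/n}\}$$
*with probability at least $1-\delta-2\eta$.*

*Proof.* When the penalty is at least $D'$, apply (1). If $\mathrm{KL}<D'$ or $\mathrm D_\lambda<D'$, then (2) gives $Q(T_Q)\le\eta$; with the second choice of $D'$, it forces $T_Q=\emptyset$. Hence $Q(R<r)\le2\eta$. For the pointwise penalty,
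$$Q(R<r,\ \iota<D')\le\eta+e^{D'}P(T_Q)\le2\eta.$$
The claim follows because each certificate bounds its risk with probability at least $1-\delta$. ∎

**Lemma 2 (Dirichlet estimates).** *Let $M\ge3$, $Q=\mathrm{Dir}(\alpha)$, $\alpha_0=\sum_j\alpha_j$ and $a\in\{\pm1\}^M$.*

*(i) For $0\le z\le\frac12$, we have $Q(|a\cdot\rho|\le z)\le2z\sqrt{\alpha_0}$.*

*(ii) For $\eta\in(0,1)$, there is a set $T$ with $Q(T)\ge1-\eta$ and $P_0(T)\le\big(16M/(\eta\alpha_0)\big)^{(M-1)/2}$.*

*(iii) If $\alpha_j=\frac12+\Lambda\rho_j^*$ with $\rho^*\in\Delta_M$ and $\Lambda\ge M^2$, then*
$$\mathbb E_Q(a\cdot\rho-a\cdot\rho^*)^2\le\frac2\Lambda,\qquad\sup\ln\frac{dQ}{dP_0}\le\frac M2\ln\frac\Lambda M+CM.$$

*(iv) If $p+p'=m$ is large enough and $|p-p'|\le4\sqrt m$, the $\mathrm{Beta}(p/2,p'/2)$ density is at least $c\sqrt m$ on $\{t:|t-\frac12|\le m^{-1/2}\}$.*

*Proof.* See Appendix B. ∎

Parts (i) and (ii) contain the basic obstruction. To balance one weighted sum precisely, a Dirichlet distribution needs a large $\alpha_0$. It then pays for that precision in all $M-1$ directions.

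## 3 An Exponential Separation

### 3.1 The Keyword Task

Call $A\subseteq[M]$ *balanced* if $\big||A|-M/2\big|\le2\sqrt M$. Let $s_j=1$ on $A$ and $s_j=-1$ elsewhere. In the *keyword task* for $A$, a document contains one keyword $i$, uniform in $[M]$, and its label is $s_i$. Voter $j$ predicts $s_j$ if keyword $j$ is present, and $-s_j$ otherwise. Thus $a=2e_i-s_is$, and
$$a\cdot\rho=2\rho_i-s_i\,(s\cdot\rho).$$
A vote is perfect if $|s\cdot\rho|<2\min_i\rho_i$. Conversely, in one of the two classes, it errs on every keyword with $2\rho_i\le|s\cdot\rho|$. For fixed $\varepsilon>0$ and large $M$, this gives
$$R(\rho)<\tfrac12-2\varepsilon\ \Longrightarrow\ \#\{i:2\rho_i>|s\cdot\rho|\}\ge\varepsilon M\ \Longrightarrow\ |s\cdot\rho|\le\frac2{\varepsilon M}.\tag{3}$$

**Theorem 1 (Exponential separation).** *Consider the keyword task for any balanced set, with $n\to\infty$ and $n\le M^{O(1)}$.*

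*(i) We have $P_0(R=0)\ge cM^{-5/2}$. Hence conditioning $P_0$ on $\{\widehat R=0\}$ makes all three certificates $O(\ln M/n)$.*

*(ii) For any algorithm with Dirichlet outputs, with probability at least $1-\delta-o(1)$, each certificate is at least*
$$(1-o(1))\min\Big\{\frac12,\ 1-M^{-M/(2n)}\Big\}.$$

*(iii) With probability $1-o(1)$, some Dirichlet hyper-posterior attains this value up to an additive $o(1)$.*

*Proof.* (i) Under $P_0$, the total $\rho(A)$ has law $\mathrm{Beta}(|A|/2,(M-|A|)/2)$. It is independent of the normalized weights within $A$ and within its complement. Each normalized weight has a law $\mathrm{Beta}(\frac12,\frac{m-1}2)$ with $3\le m\le M$, so it is below $u$ with probability at most $C\sqrt{Mu}$. For $u=cM^{-3}$ with $c$ small, all of them exceed $u$ with probability at least $\frac12$.

By Lemma 2(iv), the independent event $|s\cdot\rho|=|2\rho(A)-1|\le u/2$ has probability at least $cu\sqrt M$. On both events, $2\min_i\rho_i\ge2u/3>|s\cdot\rho|$, so $R(\rho)=0$. The statement about certificates follows from Section 2.2 and (1).

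(ii) Fix a small $\varepsilon>0$, and put $r=\frac12-2\varepsilon$ and $\eta=1/\ln M$. If $\alpha_0\le M^2/\ln^3M$, then (3) and Lemma 2(i) give
$$Q(R<r)\le\frac{4\sqrt{\alpha_0}}{\varepsilon M}\le\eta,$$
so the empty set is a trap. Otherwise, Lemma 2(ii) gives a set of $Q$-mass at least $1-\eta$ and prior mass at most $(16\ln^4M/M)^{(M-1)/2}$. Lemma 1 therefore applies with $D'=(\frac12-o(1))M\ln M$. Let $\varepsilon$ tend to zero slowly.

(iii) Every vote with positive weights is correct on one entire class. The choice $Q=P_0$ thus gives $\frac12+o(1)$.

For the other term, let $\rho^*$ spread mass $\frac12$ uniformly over each of $A$ and its complement. Every example then has $a\cdot\rho^*\ge1/M$. Lemma 2(iii) with $\Lambda=M^2\ln M$ and Chebyshev's inequality give $\mathbb E_Q\widehat R\le2/\ln M$, with penalties at most $(\frac12+o(1))M\ln M$. Conclude by Markov's inequality and the uniform convergence of $\mathrm{kl}^{-1}(q\|z)$ to $1-e^{-z}$ as $q\to0$. ∎

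The failure also affects the learned predictor. Suppose that $n\le(\frac12-c)M\log_2M$ and that the algorithm minimizes $\mathcal B_{\rm KL}$ over Dirichlet distributions. With high probability its certificate is at most $\frac12+o(1)$, so (1) gives $\mathrm{KL}\le(\ln2+o(1))n<D'$. The proof of Lemma 1 then shows that the sampled vote has true risk $\frac12-o(1)$ with high probability.

### 3.2 Other Hyper-Priors and Independent Weights

One might try to remove the gap by tuning the hyper-prior or enlarging the family. Let $\mathcal I$ be the family of laws of $w/\|w\|_1$, where $w_1,\dots,w_M$ are independent positive random variables with densities. It contains the Dirichlet distributions and the softmax images of diagonal Gaussians.

**Theorem 2 (Robustness of the separation).** *For every hyper-prior $P=\mathrm{Dir}(\beta)$ with $\beta\in\mathbb R_{>0}^M$, there is a balanced set whose keyword task has the following property. If $n=o(M)$ and an algorithm outputs mixtures of at most $e^{o(M)}$ members of $\mathcal I$, then each certificate is at least $\frac12-o(1)$ with probability at least $1-\delta-o(1)$. For $P=P_0$, this holds for every balanced set and all $n=o(M\ln M)$.*

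*Proof.* See Appendix A.1. ∎

By Theorem 1(i), conditioning the single hyper-prior $P_0$ handles all these tasks with $O(\ln M)$ examples.

## 4 The Exact Price of the Dirichlet Family

### 4.1 From Prior Mass to Margin

By Lemma 2(iii), a vote with margin $\gamma$ yields a Dirichlet penalty of about $M\ln(1/\gamma)$. Anti-concentration on each example separately shows that prior mass $e^{-K}$ gives margin $e^{-O(K)}$, up to polynomial factors. The correct exponent is much smaller. We need a rank-sensitive form of the classical weight bound of Muroga et al. (1961).

**Lemma 3 (Small weights at low rank).** *Let $\mathcal A\subseteq\{0,\pm1\}^M$ have rank $d$, and suppose that $a\cdot\rho\ne0$ for all $a\in\mathcal A$. There is $u\in\mathbb R^M$ with $\|u\|_1\le d^{d/2+1}$ and $\operatorname{sign}(a\cdot\rho)\,a\cdot u\ge1$ for all $a\in\mathcal A$.*

*Proof.* If $d=0$, take $u=0$. Otherwise, restrict $u$ to $d$ coordinates whose columns span the column space of the matrix with rows $\mathcal A$. The required inequalities define a nonempty polyhedron in $\mathbb R^d$ that contains no line, so it has a vertex. By Cramer's rule and Hadamard's inequality, each coordinate of this vertex has absolute value at most $d^{d/2}$. ∎

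**Theorem 3 (Prior mass implies margin).** *Let $S$ be any sample, let $M\ge3$ and $K\ge2$, and let $G\subseteq\Delta_M$ satisfy $P_0(G)\ge e^{-K}$.*

*(i) There are $\rho\in G$ and $\rho^*\in\Delta_M$ with $\operatorname{sign}(a_i\cdot\rho)\,a_i\cdot\rho^*\ge\gamma$ for all $i$, where*
$$\ln(1/\gamma)\le\sqrt{K\ln K}+C\ln(nM).$$

*(ii) If $G=\{\widehat R\le q\}$, there is a Dirichlet $Q$ with $Q(\widehat R\le q)\ge1-1/n$ whose three penalties are at most*
$$M\sqrt{K\ln K}+CM\ln(nM).$$

*Proof.* (i) We find a vote in $G$ whose near-ties have low rank, and then enlarge their margins with Lemma 3.

By increasing $C$, we may assume that $K$ exceeds any given absolute constant. Put $k=\lceil4\sqrt{K/\ln K}\rceil$. Since $\ln k=\frac12(\ln K-\ln\ln K)+O(1)$, for large $K$ we have
$$k(k+3)\ln k\le8K.\tag{4}$$
Let $\mathcal A$ consist of the examples and the unit vectors $e_1,\dots,e_M$, and put $N=n+M$. Define
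$$\tau=\frac{e^{-4K/k}}{4MN^2},\qquad\tau_j=\tau k^{(j+1)/2}\quad(1\le j\le k).$$
By (4), every $\tau_j\le1$, and
$$\prod_{j=1}^k(2MN^2\tau_j)=2^{-k}e^{-4K}k^{k(k+3)/4}<e^{-2K}.\tag{5}$$

Call $\rho$ *degenerate* if, for every $j\le k$, the set $\mathcal A_j(\rho)=\{a\in\mathcal A:|a\cdot\rho|\le\tau_j\}$ has rank at least $j$. In that case, we can successively choose linearly independent vectors $b_j\in\mathcal A_j(\rho)$.

Fix linearly independent $b_1,\dots,b_k\in\mathcal A$, and consider the convex cone
$$\mathcal C=\{w\ge0:\ |b_j\cdot w|\le\tau_j\|w\|_1\text{ for all }j\le k\}.$$
The law $P_0$ is that of a normalized vector of independent $\mathrm{Gamma}(\frac12)$ variables. The sum of two independent such Gamma vectors has independent exponential coordinates, so its normalization is uniform on $\Delta_M$. Since $\mathcal C$ is closed under addition,
$$P_0(\mathcal C)^2\le M!\operatorname{vol}\big(\mathcal C\cap\{\|w\|_1\le1\}\big)\le\frac{M!}{(M-k)!}\prod_j2\tau_j\le\prod_j2M\tau_j.$$
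For the middle inequality, choose $k$ coordinates on which the $b_j$ have a nonzero determinant. This determinant is an integer, so each slice in these coordinates has volume at most $\prod_j2\tau_j$. The remaining coordinates range over a set of volume at most $1/(M-k)!$.

There are at most $N^k$ choices of $(b_j)$. By (5), the degenerate votes have mass less than $e^{-K}$. Hence some $\rho\in G$ is nondegenerate and satisfies $a\cdot\rho\ne0$ for all $a\in\mathcal A$.

Choose $j$ such that $\mathcal A_j(\rho)$ has rank at most $j-1$. Lemma 3 for this set gives $u$ with $\|u\|_1\le k^{(j+1)/2}=\tau_j/\tau$. Put $w=\rho+\tau u/2$. The quantity $\operatorname{sign}(a\cdot\rho)\,a\cdot w$ is at least $\tau/2$ on $\mathcal A_j(\rho)$, and at least $\tau_j/2\ge\tau/2$ on the rest of $\mathcal A$. In particular $w>0$, because $\mathcal A$ contains the unit vectors. Also $\|w\|_1\le\frac32$. Thus $\rho^*=w/\|w\|_1$ works with $\gamma=\tau/3$. Finally, $4K/k\le\sqrt{K\ln K}$.

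(ii) Apply Lemma 2(iii) with $\Lambda=2n^2M^2/\gamma^2$. By Chebyshev's inequality and a union bound, a draw from $Q$ changes some prediction of $\rho^*$ on $S$ with probability at most $2n/(\Lambda\gamma^2)\le1/n$. The penalties are at most $M\ln(1/\gamma)+CM\ln(nM)$. ∎

### 4.2 A Matching Lower Bound

Both the order $\sqrt{K\ln K}$ and its leading constant are optimal.

**Theorem 4 (Sharpness of the Dirichlet penalty).** *Suppose that $K\le\frac18M^2\ln M$, that $\sqrt{K\ln K}/\ln M\to\infty$, and that $n\ge M^4$. There is a task with $P_0(R=0)\ge e^{-K}$ such that, for any algorithm with Dirichlet outputs, each certificate is at least*
$$(1-o(1))\,\frac{M\sqrt{K\ln K}}n$$
*with probability at least $1-\delta-o(1)$.*

*Proof.* See Appendix A.2. ∎

On this task, conditioning $P_0$ gives certificates of at most $(K+O(\ln n))/n$. The upper limit on $K$ is the natural one. At that limit, $\sqrt{K\ln K}\sim\frac M2\ln M$, and Lemma 3 applied to all examples and unit vectors always gives margin at least $M^{-M/2-1}$.

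### 4.3 Consequences for Optimized Certificates

Let $\mathcal B^*(S)$ be the infimum of $\mathcal B_{\rm KL}$ over all hyper-posteriors, and let $\mathcal B^{\rm Dir}(S)$ be its infimum over Dirichlet ones. The maxima below range over all samples of size $n$, including noisy samples.

**Corollary 1 (Worst-case price).** *Assume $n\le M^{O(1)}$.*

*(i) If $n\ge M^4$ and $\ln^2M\le K=o(M^2\ln M)$, then*
$$\max\big\{n\mathcal B^{\rm Dir}(S):\ n\mathcal B^*(S)\le K\big\}=(1+o(1))\,M\sqrt{K\ln K}.$$

*(ii) If $n\ge M\ln M$, then $\max_S\mathcal B^{\rm Dir}(S)/\mathcal B^*(S)=\Theta(M)$.*

*Proof.* (i) The lower bound follows from Theorem 4 with $K-\ell$ in place of $K$.

For the upper bound, put $\Phi=M\sqrt{K\ln K}$. Both $K$ and $M\ln(nM)$ are $o(\Phi)$. Take $Q$ with $\mathcal B_{\rm KL}\le(K+1)/n$. By (1), $\mathbb E_Q\widehat R\le(K+1)/n$ and $\mathrm{KL}(Q\|P_0)\le(1+o(1))K$. For $q=\sqrt{K\Phi}/n$, Markov's inequality gives $Q(\widehat R\le q)=1-o(1)$. Hence $P_0(\widehat R\le q)\ge e^{-(1+o(1))K}$ by (2). Since $nq=o(\Phi)$, Theorem 3(ii) and (1) give $n\mathcal B^{\rm Dir}\le(1+o(1))\Phi$.

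(ii) The lower bound follows from Theorem 1. For the upper bound, put $K=n\mathcal B^*(S)$, which is at least $c\ln n$ by (1). If $K\ge n/4$, the ratio is at most $4$. Otherwise, take $Q$ with $\mathcal B_{\rm KL}\le2K/n$. The preceding argument with $q=4K/n$ gives $P_0(\widehat R\le q)\ge e^{-CK}$. Theorem 3(ii) then yields $n\mathcal B^{\rm Dir}=O(MK)$. ∎

## 5 Conclusion

We have quantified how far the data-independent certificates of Bastian et al. (2026) can be improved by changing the hyper-posterior family. The sample complexity can fall from order $M\ln M$ to order $\ln M$, and the worst-case Dirichlet penalty is asymptotic to $M\sqrt{K\ln K}$. Theorem 2 shows that obtaining the full gain under a Dirichlet hyper-prior requires dependence among the unnormalized weights, beyond what a mixture of $e^{o(M)}$ components provides.

Our results compare the values of certificates and do not address the cost of optimizing them. They also do not cover hyper-priors learned on a separate part of the sample, which may already be concentrated on an accurate vote.

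## References

- N. Alon and V. Vu. Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs. *J. Combin. Theory A*, 1997.
- P. Alquier, J. Ridgway and N. Chopin. On the properties of variational approximations of Gibbs posteriors. *JMLR*, 2016.
- J. Bastian, B. Leblanc, P. Germain, A. Habrard, G. Metzler, E. Morvant and P. Viallard. On the disintegration of the stochastic majority vote: from PAC-Bayesian bounds to a self-bounding algorithm. arXiv:2609.16803, 2026.
- F. Biggs, V. Zantedeschi and B. Guedj. On margins and generalisation for voting classifiers. *NeurIPS*, 2022.
- J. Håstad. On the size of weights for threshold gates. *SIAM J. Discrete Math.*, 1994.
- R. Herbrich and T. Graepel. A PAC-Bayesian margin bound for linear classifiers. *IEEE Trans. Inf. Theory*, 2002.
- R. Krichevsky and V. Trofimov. The performance of universal encoding. *IEEE Trans. Inf. Theory*, 1981.
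- R. Livni and S. Moran. A limitation of the PAC-Bayes framework. *NeurIPS*, 2020.
- O. Marchal and J. Arbel. On the sub-Gaussianity of the Beta and Dirichlet distributions. *Electron. Commun. Probab.*, 2017.
- D. McAllester. Some PAC-Bayesian theorems. *COLT*, 1998.
- S. Muroga, I. Toda and S. Takasu. Theory of majority decision elements. *J. Franklin Inst.*, 1961.
- A. Picard-Weibel, E. Clerico, R. Moscoviz and B. Guedj. How good is PAC-Bayes at explaining generalisation? arXiv:2503.08231, 2025.
- K. Pitas. Dissecting non-vacuous generalization bounds based on the mean-field approximation. *ICML*, 2020.
- O. Rivasplata, I. Kuzborskij, C. Szepesvári and J. Shawe-Taylor. PAC-Bayes analysis beyond the usual bounds. *NeurIPS*, 2020.
- B. Rogozin. An estimate for concentration functions. *Theory Probab. Appl.*, 1961.
- S. Ujváry, G. Flamich, V. Fortuin and J. M. Hernández-Lobato. Estimating optimal PAC-Bayes bounds with Hamiltonian Monte Carlo. arXiv:2310.20053, 2023.
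- P. Viallard, P. Germain, A. Habrard and E. Morvant. A general framework for the practical disintegration of PAC-Bayesian bounds. *Machine Learning*, 2024.
- V. Zantedeschi, P. Viallard, E. Morvant, R. Emonet, A. Habrard, P. Germain and B. Guedj. Learning stochastic majority votes by minimizing a PAC-Bayes generalization bound. *NeurIPS*, 2021.

## A Proofs of the Main Results

### A.1 Proof of Theorem 2

We use two published inequalities.

- **Beta tails** (Marchal and Arbel, 2017). If $Y\sim\mathrm{Beta}(p,p')$, then $\Pr(|Y-\mathbb EY|\ge t)\le2e^{-2(p+p'+1)t^2}$.
- **Kolmogorov–Rogozin inequality** (Rogozin, 1961). Let $\mathcal L(X,h)$ be the largest probability that $X$ lies in a closed interval of length $h$. For independent $X_j$ and $0<h\le H$,
$$\mathcal L\Big(\sum_jX_j,H\Big)\le\frac{CH}{h}\Big(\sum_j\big(1-\mathcal L(X_j,h)\big)\Big)^{-1/2}.$$

**Choice of the task.** Put $\beta_0=\sum_j\beta_j$. Let $J$ index the $\lceil\sqrt M\rceil$ largest $\beta_j$, so that $\beta(J)/\beta_0\ge M^{-1/2}$. Let $A_0$ be disjoint from $J$, with size $\lfloor M/2\rfloor$. One of the balanced sets $A\in\{A_0,A_0\cup J\}$ satisfies
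$$\Big|\frac{\beta(A)}{\beta_0}-\frac12\Big|\ge\frac1{2\sqrt M}.\tag{6}$$
Fix $\varepsilon\in(0,\frac18)$, and put $r=\frac12-2\varepsilon$ and $\eta=\varepsilon$. For every $Q\in\mathcal I$, we construct a trap of prior mass at most $e^{-c_\varepsilon M}$, where $c_\varepsilon>0$ depends only on $\varepsilon$. A small constant $\kappa=\kappa(\varepsilon)>0$ is chosen below.

**Case 1: $\beta_0\ge\kappa M^2$.** Take $T_Q=\{R<r\}$. By (3) and (6), on this event $\rho(A)$ differs from its prior mean by at least $1/(4\sqrt M)$. The Beta tail bound gives $P(T_Q)\le2e^{-\kappa M/8}$.

**Case 2: $\beta_0<\kappa M^2$.** If $Q(R<r)\le\varepsilon$, take the empty trap. Otherwise, let $w$ be the independent weights defining $Q$. Choose $\tau>0$ with
$$\sum_j\Pr(w_j>\tau)=\varepsilon M/2.$$
By Hoeffding's inequality, fewer than $\varepsilon M$ weights exceed $\tau$ with probability $1-o(1)$. On $\{R<r\}$, at least $\varepsilon M$ weights exceed $|s\cdot w|/2$, by (3). Therefore
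$$\Pr(|s\cdot w|\le2\tau)\ge\varepsilon/2.$$
Apply the Kolmogorov–Rogozin inequality to $X_j=s_jw_j$, with $H=4\tau$ and $h=u\tau/\sqrt M$. For a large enough constant $u=u(\varepsilon)$, it gives intervals $I_j$ of length $h$ with
$$\sum_j\Pr(w_j\notin I_j)\le\frac{CM}{\varepsilon^2u^2}\le\frac{\varepsilon^2M}{100}.\tag{7}$$

The indices for which $I_j$ misses $(\tau,\infty)$ contribute at most $\varepsilon^2M/100$ to $\sum_j\Pr(w_j>\tau)$. Hence at least $0.4\,\varepsilon M$ intervals meet $(\tau,\infty)$, and for large $M$ these lie in $[\tau/2,\infty)$. At most $0.1\,\varepsilon M$ of their indices have $\beta_j>10\beta_0/(\varepsilon M)$. From the others, form $m=\lceil\varepsilon M/10\rceil$ disjoint pairs.

For such a pair $(i,j)$, the conditions $w_i\in I_i$ and $w_j\in I_j$ place $\ln(\rho_i/\rho_j)$ in a fixed interval of length at most $4h/\tau=4u/\sqrt M$. Let $T_Q$ be the event that at least half of the $m$ log-ratios lie in their intervals. By (7) and Markov's inequality, $Q(T_Q^c)\le\varepsilon/5$.

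Under $P$, these log-ratios are independent, and each is a difference of logarithms of independent Gamma variables. The logarithm of a $\mathrm{Gamma}(b)$ variable has density at most $b^be^{-b}/\Gamma(b)\le\sqrt b$, by Stirling's formula (Appendix B). Each log-ratio thus lies in its interval with probability at most
$$p=\frac{4u}{\sqrt M}\sqrt{\frac{10\beta_0}{\varepsilon M}}.$$
Choose $\kappa$ so that $4p\le1/e$. A union bound over sets of pairs gives
$$P(T_Q)\le2^mp^{m/2}\le e^{-\varepsilon M/20}.$$
For $P=P_0$, this case applies without (6). Then $p=O_\varepsilon(M^{-1/2})$, and the bound improves to $e^{-c_\varepsilon M\ln M}$.

**Mixtures.** The union of the traps of the components is a trap for the mixture. Its prior mass is at most $e^{-(c_\varepsilon-o(1))M}$, or $e^{-(c_\varepsilon-o(1))M\ln M}$ for $P_0$. Lemma 1 applies with $D'/n\to\infty$. Each certificate is therefore at least $(1-2\varepsilon)(\frac12-2\varepsilon)$ with probability at least $1-\delta-2\varepsilon$. Let $\varepsilon$ tend to zero slowly. ∎

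### A.2 Proof of Theorem 4

We use the following theorem of Håstad (1994). *For every large power of two $v$, there is a threshold function on $\{\pm1\}^v$ whose every integer representation has a coefficient of absolute value at least $v^{v/2}e^{-O(v)}$.*

We chain copies of this function so that their margins multiply. Alon and Vu (1997) use a related composition for ill-conditioned matrices. Here the chain must also keep the prior mass as large as Theorem 3 permits.

**One block.** Let $f$ be Håstad's function and put $d=v+1$. Consider the vectors $b=f(x)(x,1)\in\{\pm1\}^d$. Flip coordinates so that some positive vector has positive inner product with all of them, and set
$$\gamma=\max_{u\in\Delta_d}\min_b\,b\cdot u,$$
attained at $u^*$. Lemma 3, with the unit vectors included, gives $\gamma\ge d^{-d/2-1}$. Rounding $du^*/\gamma$ to integers changes each inner product by at most $d/2$, so it gives an integer representation of $f$. Håstad's theorem thus implies
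$$\ln(1/\gamma)=\big(\tfrac12+o(1)\big)\,d\ln d.\tag{8}$$
The convex sets $\{u\in\Delta_d:b\cdot u>\gamma\}$ have empty intersection. By Helly's theorem, so do at most $d$ of them. Let $\mathcal G$ be the corresponding set of vectors $b$. Its max-min value is still $\gamma$.

**Parameters.** Fix $\varepsilon\in(0,1)$ and put $g=4(1-\varepsilon)\sqrt{K/\ln K}$. The assumption on $K$ gives $g\le(1-\varepsilon)M$ for large $M$. Let $v$ be the largest power of two not exceeding $g/\ln g$, and put $m=\lfloor g/(d+1)\rfloor$. Then $m\to\infty$, $md\sim g$ and $\ln d\sim\frac12\ln K$. By (8),
$$L:=m\ln(1/\gamma)\sim(1-\varepsilon)\sqrt{K\ln K},\qquad\frac{gL}4\sim(1-\varepsilon)^2K.\tag{9}$$

**The task.** Partition the voters into blocks $V_1,\dots,V_m$ of size $d$, single voters $p_1,\dots,p_m$, and a remainder $F$ with $|F|\ge\varepsilon M$. Identify each block with $[d]$, and put $V_{m+1}=\emptyset$.

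Let $\sigma_k=(-1)^k$. Define $s\in\{\pm1\}^M$ to equal $\sigma_k$ on $V_k$ and $-\sigma_k$ at $p_k$, with signs as evenly split as possible on $F$. For a set $J$, let $s^J$ equal $s$ on $J$ and $-s$ elsewhere.

For $k\le m$ and $b\in\mathcal G$, let $E^+,E^-\subseteq V_k$ be the positions where $b$ equals $+1$ and $-1$. Define two examples,
$$a=\sigma_k\,s^{E^+\cup\{p_k\}\cup V_{k+1}},\qquad a'=-\sigma_k\,s^{E^-\cup\{p_k\}}.$$
For every $w\in\mathbb R^M$,
$$
\begin{aligned}
a\cdot w&=2\big(w(E^+)-w_{p_k}-w(V_{k+1})\big)-\sigma_k\,s\cdot w,\\
a'\cdot w&=2\big(w_{p_k}-w(E^-)\big)+\sigma_k\,s\cdot w.
\end{aligned}\tag{10}
$$
The task is uniform on these examples, of which there are at most $2md\le2M$.

**Perfect votes have prior mass at least $e^{-K}$.** Let $w$ have independent $\mathrm{Gamma}(\frac12)$ coordinates, and put $\theta_k=(\gamma/10)^k$. Consider the event that, for all $k\le m$,
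$$0\le w_j-\theta_ku_j^*\le\frac{\theta_{k+1}}d\quad(j\in V_k),\qquad0\le w_{p_k}-\frac{\theta_k}2\le\frac{\theta_{k+1}}d.\tag{11}$$
We have $u^*(E^+)\ge(1+\gamma)/2$ and $\gamma\theta_k/2=5\theta_{k+1}$. Hence (11) implies
$$w(E^+)-w_{p_k}\ge4\theta_{k+1},\qquad w_{p_k}-w(E^-)\ge4\theta_{k+1},\qquad w(V_{k+1})\le2\theta_{k+1}.$$
If also $|s\cdot w|\le\theta_{m+1}$, then both expressions in (10) are positive, so the vote is perfect.

The intervals at level $k$ lie in $[0,2\theta_k]$, where the Gamma density is at least $c\theta_k^{-1/2}$. Each therefore has probability at least $c\theta_k^{1/2}\gamma/d$. The negative log-probability of (11) is at most
$$(d+1)\Big[\frac{m(m+1)}4\ln\frac{10}\gamma+m\ln\frac{Cd}\gamma\Big]=(1+o(1))\frac{gL}4.$$

On (11), the voters outside $F$ contribute at most $3\sum_k\theta_k\le1$ to $|s\cdot w|$. The independent contribution of $F$ is $X(2Y-1)$, where $X\sim\mathrm{Gamma}(|F|/2)$ and $Y$ is an independent Beta variable covered by Lemma 2(iv). With probability at least $\frac12$, we have $X\in[|F|/4,|F|]$. This contribution consequently has density at least $c/\sqrt M$ on $[-2,2]$.

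Given (11), the event $|s\cdot w|\le\theta_{m+1}$ thus has probability at least $c\theta_{m+1}/\sqrt M=e^{-o(K)}$. By (9), $P_0(R=0)\ge e^{-K}$ for large $M$.

**Every perfect vote has margin at most $e^{-L}$.** Suppose that $R(\rho)=0$. For each $k$, choose $b\in\mathcal G$ with $b\cdot\rho_{V_k}\le\gamma\rho(V_k)$. Adding the two lines of (10) gives
$$0<(a+a')\cdot\rho\le2\big(\gamma\rho(V_k)-\rho(V_{k+1})\big).$$
By induction, $\rho(V_m)\le\gamma^{m-1}$. At level $m$, one of the two examples therefore has margin in $(0,e^{-L}]$.

**The certificate.** Put $r=1/(2M)$ and $\eta=1/M$. On this task, $R<r$ implies $R=0$. Lemma 2(i) and a union bound give
$$Q(R<r)\le4Me^{-L}\sqrt{\alpha_0}.$$
If $\alpha_0\le e^{2L}/(16M^4)$, this is at most $\eta$, so the empty set is a trap. Otherwise, Lemma 2(ii) gives a set of $Q$-mass at least $1-\eta$ and prior mass at most
$$\big(256M^6e^{-2L}\big)^{(M-1)/2}=e^{-(1-o(1))ML},$$
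where we used $L/\ln M\to\infty$.

Lemma 1 applies with $D'=(1-o(1))ML$. Since $n\ge M^4$, we have $D'/n=o(1/M)$, so its lower bound equals $(1-o(1))ML/n$. Use (9) and let $\varepsilon$ tend to zero slowly. ∎

## B Estimates for Dirichlet Distributions

We prove Lemma 2. Stirling's formula states that $\Gamma(x)=\sqrt{2\pi/x}\,(x/e)^xe^{\xi(x)}$ for $x>0$, where $\xi$ is decreasing and $0<\xi(x)<1/(12x)$. The $\mathrm{Beta}(x,y)$ density at $t$ is therefore
$$\frac1{t(1-t)}\sqrt{\frac{xy}{2\pi(x+y)}}\,\exp\Big(-(x+y)\,\mathrm{kl}\big(\tfrac x{x+y}\big\|t\big)+\xi(x+y)-\xi(x)-\xi(y)\Big).\tag{12}$$

**(i)** If all entries of $a$ agree, the event is empty. Otherwise, $a\cdot\rho=2Y-1$ for a Beta variable $Y$ whose parameters sum to $\alpha_0$. The event places $Y$ in an interval of length $z$ inside $[\frac14,\frac34]$. There, (12) is at most $2\sqrt{\alpha_0}$.

**(ii)** Put $\mu=\alpha/\alpha_0$, and take square roots coordinatewise. Since $\operatorname{Var}\rho_j=\mu_j(1-\mu_j)/(\alpha_0+1)$,
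$$\mathbb E_Q\|\sqrt\rho-\sqrt\mu\|_2^2\le\sum_j\frac{\operatorname{Var}\rho_j}{\mu_j}\le\frac M{\alpha_0}.$$
Let $z^2=M/(\eta\alpha_0)$ and $T=\{\rho:\|\sqrt\rho-\sqrt\mu\|_2\le z\}$. Markov's inequality gives $Q(T)\ge1-\eta$.

It remains to show that $P_0(T)\le(4z)^{M-1}$, and we may assume $z\le\frac14$. Under $P_0$, the vector $\sqrt\rho$ is uniform on the positive orthant of the unit sphere. Within the unit ball, the cone over a cap of Euclidean radius $z$ lies in a cylinder of radius $z$ and height $1$. The ratio of the unit-ball volumes in dimensions $M-1$ and $M$ is at most $\sqrt M$. Hence
$$P_0(T)\le2^M\sqrt M\,z^{M-1}\le(4z)^{M-1}.$$

**(iii)** The variance of $a\cdot\rho$ is at most $1/\Lambda$, and its mean is within $M/\Lambda$ of $a\cdot\rho^*$. Since $\Lambda\ge M^2$, the first inequality follows.

The second is the redundancy calculation of Krichevsky and Trofimov (1981). With $n_j=\Lambda\rho_j^*$,
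$$\frac{dQ}{dP_0}(\rho)=\frac{\Gamma(\Lambda+M/2)}{\Gamma(M/2)}\prod_j\frac{\Gamma(1/2)}{\Gamma(n_j+1/2)}\,\rho_j^{n_j}.$$
This is largest at $\rho_j=n_j/\Lambda$. Stirling's formula gives $\Gamma(x+\frac12)\ge c(x/e)^x$ for $x\ge0$, and then
$$\sup\frac{dQ}{dP_0}\le\frac{C^M\,\Gamma(\Lambda+M/2)}{\Gamma(M/2)\,(\Lambda/e)^\Lambda}\le C^M\Big(\frac\Lambda M\Big)^{M/2}.$$

**(iv)** In (12), take $x=p/2$ and $y=p'/2$. The prefactor is at least $c\sqrt m$. The exponent is bounded below by a constant, because $\mathrm{kl}(p/m\|t)\le(p/m-t)^2/(t(1-t))=O(1/m)$. ∎
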